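\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\GPE}{\mathcal{GPE}}
\newcommand{\Odd}{\mathcal{O}dd}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spect}{\operatorname{spect}}
\newcommand{\step}[1]{\medskip\noindent{\bfseries\boldmath #1}\par\nopagebreak\smallskip}

\begin{document}

\title[Even generalized positive and odd rational functions]
{Realization of even generalized positive and odd rational functions.\\
A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alpay and Lewkowicz characterized, through state space realization,
two classes of complex matrix-valued rational functions with no pole
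at infinity: (i) those positive semidefinite on the imaginary axis and
(ii) those skew-Hermitian there. We give a short proof of their
theorem, stated with two of its quantifiers made explicit. Only linear
algebra and textbook facts on minimal realizations are used. In place
of the spectral factorization theorem we use Cholesky elimination and
a rank-one change of the input matrix, which removes a state from any
factor whose degree is too large.
\end{abstract}

\maketitle

\section{Introduction}

The Positive Real Lemma translates positivity of a rational function
into a matrix inequality for its realization. In \cite{AL}, Alpay and
Lewkowicz found the form this translation takes for even and for odd
functions. Their argument rests on Youla's factorization theorem
\cite{Y}. Our purpose is to prove their result from first principles.

Denote the open right and left half planes by $\C_+$ and $\C_-$, and
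write $X\geq 0$ when the matrix $X$ is Hermitian positive
semidefinite. For a matrix-valued rational function $F$ put
\[
F^{\#}(s):=F(-s^*)^*,
\]
so that $F^{\#}(s)=F(s)^*$ for $s\in i\R$. A $p\times p$-valued
rational function $\Psi$ is {\em even generalized positive},
$\Psi\in\GPE$, if $\Psi(s)\geq 0$ at every $s\in i\R$ which is not a
pole. It is {\em odd}, $\Psi\in\Odd$, if $\Psi^{\#}=-\Psi$, or
equivalently if its values on $i\R$ are skew-Hermitian.

A rational function with no pole at infinity is called {\em proper}.
Such a function has a {\em realization}
\[
\Psi(s)=C(sI-A)^{-1}B+D,\qquad\qquad
L:=\begin{pmatrix}A&B\\ C&D\end{pmatrix}.
\]
The size of $A$, possibly zero, is the {\em order} of $L$. The least
possible order is the {\em McMillan degree} of $\Psi$, and a
realization of that order is {\em minimal}. The realizations
{\em similar} to $L$ are the matrices $T^{-1}LT$ with
$T=\diag\{S,I_p\}$ non-singular.

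The result to be proved is \cite[Theorem 1.1]{AL}.

\begin{theorem}\label{main}
Let $\Psi$ be a proper $p\times p$-valued rational function of
McMillan degree $q$.
\smallskip

{\bf A}. For each integer $n$ with $2n\geq q$, the statements below
are equivalent.
\begin{itemize}
\item[(i)] $\Psi\in\GPE$.

\item[(ii)] There are a realization $L$ of $\Psi$ of order $2n$ and
non-singular Hermitian $H_1,H_2\in\C^{2n\times 2n}$ such that, with
$H=\diag\{H_1,I_p\}$ and $M=\diag\{H_2,iI_p\}$,
\begin{equation}\label{eq:HM}
HL+L^*H\geq 0,\qquad\qquad ML+(ML)^*=0.
\end{equation}

\item[(iii)] $\Psi$ has a realization
\begin{equation}\label{eq:L}
L=\left(\begin{array}{cc|c}
\hat A&\hat B\hat B^*&\hat B\hat D^*\\
0&-\hat A^*&-\hat C^*\\ \hline
\rule{0pt}{2.6ex}\hat C&\hat D\hat B^*&\hat D\hat D^*
\end{array}\right)
\end{equation}
with $\hat A\in\C^{n\times n}$, $\hat B,\hat C^*\in\C^{n\times p}$
and $\hat D\in\C^{p\times p}$.
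\end{itemize}
When they hold, $q$ is even and one can have
$\spect(\hat A)\subset\overline{\C_+}$ in {\rm (iii)}. Moreover, every
minimal realization of $\Psi$ is then similar to such a matrix
\eqref{eq:L} with $n=q/2$, and satisfies \eqref{eq:HM} for some
non-singular Hermitian $H_1,H_2$.
\smallskip

{\bf B}. For a realization $L$ of $\Psi$ of order $n\geq q$, consider
three statements.
\begin{itemize}
\item[(i)] $\Psi\in\Odd$.

\item[(ii)] $HL+L^*H=0$, where $H=\diag\{\hat H,I_p\}$, for some
non-singular Hermitian $\hat H\in\C^{n\times n}$.

\item[(iii)] For some $\nu$, the realization $L$ is similar to
\begin{equation}\label{eq:odd}
\left(\begin{array}{cc|c}
T_1&\tilde A&B_1\\
\tilde A^*&T_2&B_2\\ \hline
\rule{0pt}{2.4ex}B_1^*&-B_2^*&T_3
\end{array}\right),
\end{equation}
where $T_1,T_2,T_3$ are skew-Hermitian of sizes $\nu$, $n-\nu$, $p$.
\end{itemize}
Statements {\rm (ii)} and {\rm (iii)} are equivalent, $\nu$ being the
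number of negative eigenvalues of $\hat H$. They imply {\rm (i)}, and
also that $A$ has at most $\nu$ eigenvalues in $\C_-$ and at most
$n-\nu$ in $\C_+$. If $L$ is minimal, all three statements are
equivalent.
\end{theorem}

Poles and zeros on $i\R$ are allowed, $D$ may have any rank, and
$\det\Psi$ may vanish identically. The parity of $q$ and the
eigenvalue count are hypotheses in \cite{AL}; here they are
conclusions. We have also made two quantifiers explicit: {\bf A}(ii)
concerns {\em some} realization of order $2n$, and {\bf B}(iii)
{\em some} $\nu$. This is how they are used in the proofs in
\cite{AL}. With ``every'' in place of ``some'' both assertions are
false, see Examples \ref{ex:some} and \ref{ex:nu}.

The difficulty lies in {\bf A}(i) $\Rightarrow$ (iii), which amounts
to writing $\Psi=GG^{\#}$ with $G$ square and of degree exactly $q/2$.
Spectral factorization obtains such a $G$ by controlling its zeros as
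well as its poles. The theorem, however, asks nothing of the zeros. We
therefore take a factor with the fewest states, and a short
computation (Lemma \ref{lem:reduce}) shows that their number is $q/2$.

The paper is arranged in the following way. Section \ref{sec:back}
lists the facts we quote and compares the proof with earlier ones.
Part {\bf A} is proved in Section \ref{sec:A}, apart from the
computation just mentioned, which is carried out in Section
\ref{sec:min}. Part {\bf B} is proved in Section \ref{sec:odd}.

\section{Background and perspective}\label{sec:back}

We quote three standard facts, valid for all proper rational
functions, see e.g. \cite[Chapters 2 and 6]{Ka}.
\begin{itemize}
\item[(R1)] In a minimal realization, the eigenvalues of $A$ are the
poles of the function.
\item[(R2)] A realization is minimal if and only if it is
{\em observable} (no eigenvector of $A$ lies in $\ker C$) and
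{\em controllable} (no eigenvector of $A^*$ lies in $\ker B^*$).
\item[(R3)] Two minimal realizations of one function are similar, and
the similarity $T$ is unique.
\end{itemize}
The remaining references serve only for comparison and credit.

The proof in \cite{AL} quotes the generalized Positive Real Lemma
\cite{DDGK}, a realization theorem for functions Hermitian on $i\R$
\cite{AG}, \cite{Ran}, and Youla's theorem \cite[Theorem 2]{Y}. The
last of these goes through the Smith--McMillan form and the
factorization of a unimodular polynomial matrix. For the assertion on
minimal realizations one must know, in addition, that the factor has
degree $q/2$. A full treatment along these lines, in discrete time and
with the degree count, is in \cite{BF}. The state space approach of
\cite[Theorem 10.2]{BGKR} requires $D$ to be positive definite and
constructs matching invariant Lagrangian subspaces. A limiting argument
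yields factors for singular $D$ in \cite[Corollary 2.13]{ACLS}.

The simplest proof of a matrix spectral factorization theorem known to
us, and the one closest to ours, is that of Ephremidze \cite{E}. It
treats polynomial matrices whose determinant is not identically zero;
for singular polynomial matrices see \cite{EL}, \cite{HS}. It starts
from a Cholesky factor, reflects its poles out of a half plane, and
then reflects its zeros, using the determinant to count the steps. Our
Lemma \ref{lem:chol} consists of the first two of these steps, with
zero pivots allowed. To reach Theorem \ref{main} by that route one
still needs the third step, its extension to singular functions, and a
count of the McMillan degree, including the poles on $i\R$. Lemma
\ref{lem:reduce} takes the place of all three. It involves no
determinant, inverse of $G$, canonical form or limit.

The ingredients of that lemma have precedents. The change of input
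matrix is a multiplication by an elementary Blaschke--Potapov factor,
and moving zeros one at a time in state space is a known technique
\cite{VD}. A factor of excessive degree is built and then reduced in
\cite{VaD}, for non-singular $\Psi$. The test (R2) is applied to
\eqref{eq:L} in \cite[Observation 4.2]{AL} and in
\cite[Section 2]{ACLS}. Our contribution is to use the eigenvector
violating (R2) to write down a smaller factor, and to base the whole
proof on this. The implications other than {\bf A}(i) $\Rightarrow$
(iii) are classical computations, found in \cite{AL} or in the results
quoted there. We include them in full and claim no novelty for them.

Three identities will be needed. In the first two, $L$ realizes $\Psi$
and $K=\diag\{K_0,\kappa I_p\}$ with $K_0=K_0^*$ and $\kappa\in\C$.

For $s\in i\R\setminus\spect(A)$ put $X=(sI-A)^{-1}B$ and
$Z=\left(\begin{smallmatrix}X\\ I_p\end{smallmatrix}\right)$. Then
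$LZ=\left(\begin{smallmatrix}sX\\ \Psi(s)\end{smallmatrix}\right)$,
so $Z^*KLZ=sX^*K_0X+\kappa\Psi(s)$. Since $s+s^*=0$,
\begin{equation}\label{eq:axis}
Z^*\big(KL+(KL)^*\big)Z=\kappa\Psi(s)+\kappa^*\Psi(s)^*.
\end{equation}

Next, for non-singular $T=\diag\{S,I_p\}$,
\begin{equation}\label{eq:sim}
(T^*KT)(T^{-1}LT)=T^*(KL)T.
\end{equation}
Hence the relations in {\bf A}(ii) and {\bf B}(ii) pass to similar
realizations, with $K_0$ replaced by $S^*K_0S$.

Finally, let $G=\hat CR\hat B+\hat D$, where $R(s)=(sI-\hat A)^{-1}$.
For the blocks $A,B,C,D$ of \eqref{eq:L}, back substitution gives
\begin{equation}\label{eq:cascade}
(sI-A)^{-1}B=\begin{pmatrix}R\hat BG^{\#}\\ R^{\#}\hat C^*\end{pmatrix},
\qquad\text{so}\qquad C(sI-A)^{-1}B+D=GG^{\#}.
\end{equation}

\section{Proof of Theorem \ref{main} {\bf A}}\label{sec:A}

We first produce a factor, with no regard to its degree.

\begin{lemma}\label{lem:chol}
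A proper $p\times p$-valued $\Psi\in\GPE$ can be written as
$GG^{\#}$, where $G$ is $p\times p$-valued, rational, proper and has
no poles in $\C_-$.
\end{lemma}

\begin{proof}
A rational factor is found by induction on $p$. Let $p=1$ and
$\Psi\not\equiv0$. As $\omega\mapsto\Psi(i\omega)$ is nonnegative on
$\R$, its non-real zeros and poles come in conjugate pairs, and its
real ones have even order. Taking half of them, and a suitable
constant, gives a rational $g$ with $\Psi=|g|^2$ on $i\R$, that is,
$\Psi=gg^{\#}$. For $\Psi\equiv0$ take $g=0$.

For $p>1$ use the scalar case to write
\[
\Psi=\begin{pmatrix}gg^{\#}&v^{\#}\\ v&\Phi\end{pmatrix}
\]
with $g$ scalar. If $g\not\equiv0$ put $w=v/g^{\#}$. If $g\equiv0$,
positivity forces $v\equiv 0$, and we put $w=0$. On $i\R$ the function
$\Phi-ww^{\#}$ is a Schur complement, or a diagonal block, of a
positive semidefinite matrix. By induction it equals $G_0G_0^{\#}$, and
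$G=\left(\begin{smallmatrix}g&0\\ w&G_0\end{smallmatrix}\right)$
satisfies $GG^{\#}=\Psi$.

For each root $a\in\C_-$ of a common denominator of $G$, counted with
multiplicity, multiply $G$ by the scalar $b(s)=(s-a)/(s+a^*)$. This
removes the poles in $\C_-$, and preserves $GG^{\#}$ because
$bb^{\#}=1$. Lastly, $\|G(i\omega)\|^2=\|\Psi(i\omega)\|$ is bounded
as $\omega\to\infty$, so $G$ is proper.
\end{proof}

\step{(ii) $\Longrightarrow$ (i)}

By \eqref{eq:axis} with $K=M$ we have $\Psi(s)=\Psi(s)^*$ on $i\R$.
With $K=H$ we have $\Psi(s)+\Psi(s)^*\geq0$ there.

\step{(i) $\Longrightarrow$ (iii)}

Consider all quadruples $(\hat A,\hat B,\hat C,\hat D)$ which have
$\spect(\hat A)\subset\overline{\C_+}$ and realize some
$p\times p$-valued $G$ with $GG^{\#}=\Psi$. They exist by Lemma
\ref{lem:chol} and (R1). Choose one of least order $m$. By
\eqref{eq:cascade}, the corresponding matrix \eqref{eq:L} is a
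realization of $\Psi$ of order $2m$.

This realization is minimal. Otherwise Lemma \ref{lem:reduce} below
gives a factor $G_1$ of $\Psi$ which has a non-minimal realization with
the same $\hat A$. The poles of $G_1$ lie in $\spect(\hat A)$, so by
(R1) a minimal realization of $G_1$ is one of our quadruples, and its
order is less than $m$.

Thus $q=2m$, and by (R3) every minimal realization of $\Psi$ is
similar to the one just found. For $n>m$, border $\hat A,\hat B,\hat C$
with zeros. This leaves $G$ unchanged and keeps
$\spect(\hat A)\subset\overline{\C_+}$.

\step{(iii) $\Longrightarrow$ (ii)}

As in \cite{AL}, take
$H_1=\left(\begin{smallmatrix}0&I_n\\ I_n&0\end{smallmatrix}\right)$
and $H_2=iJ$, where
$J=\left(\begin{smallmatrix}0&-I_n\\ I_n&0\end{smallmatrix}\right)$.
For $L$ in \eqref{eq:L},
\begin{equation}\label{eq:sym}
HL+L^*H=2\begin{pmatrix}0\\ \hat B\\ \hat D\end{pmatrix}
\begin{pmatrix}0\\ \hat B\\ \hat D\end{pmatrix}^{\!*},
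\qquad
ML=i\begin{pmatrix}0&\hat A^*&\hat C^*\\
\hat A&\hat B\hat B^*&\hat B\hat D^*\\
\hat C&\hat D\hat B^*&\hat D\hat D^*\end{pmatrix}.
\end{equation}
The first matrix is positive semidefinite and the second is
skew-Hermitian, which is \eqref{eq:HM}. By \eqref{eq:sim} these
relations pass to all similar realizations. Taking $n=q/2$, they pass
to every minimal realization of $\Psi$. \qed

\section{Minimality of the realization}\label{sec:min}

We now supply the step left open above. It uses only (R2) and the
identity \eqref{eq:sym}.

\begin{lemma}\label{lem:reduce}
Let $(\hat A,\hat B,\hat C,\hat D)$ realize $G$, and suppose that the
realization \eqref{eq:L} of $GG^{\#}$ is not minimal. Then for some
$\hat B_1$ the quadruple $(\hat A,\hat B_1,\hat C,\hat D)$ is a
non-minimal realization of a function $G_1$ with
$G_1G_1^{\#}=GG^{\#}$.
\end{lemma}

\begin{proof}
Since $ML$ in \eqref{eq:sym} is skew-Hermitian, the blocks of
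\eqref{eq:L} satisfy $JA=-A^*J$ and $C=-B^*J$. So if $Jz$ is an
eigenvector of $A^*$ in $\ker B^*$, then $z$ is an eigenvector of $A$
in $\ker C$. By (R2), therefore, $A$ has an eigenvector
$\left(\begin{smallmatrix}x\\ y\end{smallmatrix}\right)$ in $\ker C$.
With $\lambda$ its eigenvalue and $u:=\hat B^*y$, this reads
\begin{equation}\label{eq:pbh}
\hat Bu=(\lambda I-\hat A)x,\qquad
\hat A^*y=-\lambda y,\qquad
\hat Du=-\hat Cx.
\end{equation}

If $u=0$, take $\hat B_1=\hat B$: the given quadruple is
uncontrollable when $y\neq0$, and unobservable when $y=0$. If
$u\neq0$, scale the eigenvector so that $u^*u=1$ and put
\[
c:=\lambda+\lambda^*,\qquad\qquad \hat B_1:=\hat B-c\,xu^*.
\]
The first two equations in \eqref{eq:pbh} give
\begin{equation}\label{eq:one}
1=y^*\hat Bu=y^*(\lambda I-\hat A)x=c\,y^*x.
\end{equation}
Hence $y^*\hat B_1=u^*-u^*=0$. As $y$ is an eigenvector of $\hat A^*$,
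the new quadruple is not controllable.

It realizes $G_1=G-c\,hu^*$, where $h(s):=\hat C(sI-\hat A)^{-1}x$.
The first and third equations in \eqref{eq:pbh} give
\[
G(s)u=\hat C(sI-\hat A)^{-1}(\lambda I-\hat A)x-\hat Cx
=(\lambda-s)h(s),
\]
and so $u^*G^{\#}=(\lambda^*+s)h^{\#}$. Consequently
\[
G_1G_1^{\#}
=GG^{\#}-c\big((\lambda-s)+(\lambda^*+s)-c\big)hh^{\#}
=GG^{\#}.\qedhere
\]
\end{proof}

When $u\neq0$, equation \eqref{eq:one} forces $\lambda\notin i\R$.
This explains why poles on the imaginary axis need no separate
treatment. In this case
$G_1=G\cdot\big(I_p+\frac{c}{s-\lambda}uu^*\big)$, which displays the
Blaschke--Potapov factor mentioned in Section \ref{sec:back}.

\begin{example}
It is not enough to take a minimal realization of an arbitrary factor.
The quadruple $(1,1,2,1)$ is a minimal realization of
$G(s)=\frac{s+1}{s-1}$, while $GG^{\#}=1$ has degree zero. (This agrees
with \cite[Observation 4.2\,{\bf C}]{AL}, and shows that the ``if''
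part of Theorem 2.8 in the arXiv version of \cite{ACLS} needs a further
hypothesis.) Here \eqref{eq:pbh} holds with $\lambda=-1$,
$x=-\frac12$ and $y=u=1$. The lemma returns $\hat B_1=0$ and $G_1=1$.
\end{example}

\begin{example}\label{ex:some}
A non-minimal realization of a $\GPE$ function need not satisfy
\eqref{eq:HM}. The matrix $L=I_3$ is a realization of order two of the
scalar function $\Psi\equiv1$, and $ML+(ML)^*=\diag\{2H_2,0\}$ is
non-zero for every non-singular Hermitian $H_2$.
\end{example}

\section{Odd systems}\label{sec:odd}

\noindent{\bf Proof of Theorem \ref{main} B}

\step{(ii) $\Longleftrightarrow$ (iii)}

The non-singular Hermitian $n\times n$ matrices with $\nu$ negative
eigenvalues are exactly those congruent to
$\diag\{-I_\nu,I_{n-\nu}\}$. By \eqref{eq:sim}, statement (ii) holds
with such an $\hat H$ if and only if
$\diag\{-I_\nu,I_{n-\nu},I_p\}L'$ is skew-Hermitian for some $L'$
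similar to $L$. Read block by block, this says that $L'$ has the form
\eqref{eq:odd}.

\step{(ii) $\Longrightarrow$ (i) and the eigenvalue count}

Identity \eqref{eq:axis} with $K=H$ gives $\Psi(s)+\Psi(s)^*=0$ on
$i\R$, so $\Psi\in\Odd$.

Since $\hat HA+A^*\hat H=0$, the number
$(e^{tA}x)^*\hat H(e^{tA}x)$ does not depend on $t\in\R$. Letting
$t\to+\infty$, respectively $t\to-\infty$, shows that $x^*\hat Hx=0$
on the spectral subspace of $A$ for $\C_-$, respectively $\C_+$. Each
of these subspaces thus meets the positive and the negative spectral
subspaces of $\hat H$ only in zero, so its dimension is at most
$\min(\nu,n-\nu)$.

\step{(i) $\Longrightarrow$ (ii) for minimal $L$}

The matrix $-L^*$ realizes
$B^*(sI+A^*)^{-1}C^*-D^*=-\Psi^{\#}(s)=\Psi(s)$, and has the same
order as $L$. By (R3) there is a unique non-singular
$H=\diag\{\hat H,I_p\}$ with $HL=-L^*H$. Taking adjoints shows that
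$H^*$ satisfies the same equation. Hence $H=H^*$. \qed

\begin{example}\label{ex:nu}
The eigenvalue count does not determine $\nu$. The odd function
$\Psi(s)=\frac1s$ has a minimal realization with $A=0$, so both
$\nu=0$ and $\nu=1$ comply with the count. Only $\nu=1$ occurs in
(iii): for $\nu=0$ and $T_2=T_3=0$, the matrix \eqref{eq:odd} realizes
$-|B_2|^2/s$.
\end{example}

\end{document}
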